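# Efficient estimation in a semiparametric spatial autoregressive model, and its impossibility at the critical smoothness

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the linear coefficient in the model of García Arancibia, Llop and Lovatto, where a response on $\mathbb Z^d$ depends on $k$ neighbouring responses through an unknown function. We construct an estimator that is asymptotically normal and obeys a law of the iterated logarithm. Its covariance never exceeds their sandwich matrix and can be smaller by an arbitrary factor. At Markov laws with smooth positive densities, we identify the information bound and attain it. If the nuisance functions have smoothness $s$ and the mixing exponent is at least $d/2$, an estimator efficient at all such laws exists if and only if $s>k/4$. At $s=k/4$, the case of Lipschitz functions and four neighbours, the parametric rate can still be reached but efficiency cannot.

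## 1. Introduction

Observations on a lattice carry information about their neighbours, and the form of this dependence is rarely known. García Arancibia, Llop and Lovatto (2026), henceforth GLL, model each response as a linear function of covariates plus an unknown function of $k$ neighbouring responses. Their Theorem 1 states a central limit theorem, with covariance $\mathbf B^{-1}\mathbf C\mathbf B^{-1}$, and a law of the iterated logarithm for an estimator in the style of Robinson (1988). It assumes Lipschitz nuisance functions, a mixing exponent above $4.5d$, and errors independent of the covariate residuals. Its two bandwidth conditions cannot hold together (Remark 2). We ask when a theorem of this kind is possible, and what the best covariance is.

Sandwich limits for partially linear models were obtained by Gao, Lu and Tjøstheim (2006) on the plane, under additivity, and by Aneiros-Pérez and Vieu (2008) for time series. Cao and Leung (2025) treat debiased machine learning for spatial data. For independent data, the information bound is due to Chamberlain (1992). The smoothness level $k/4$ is familiar from Bickel and Ritov (1988), Donald and Newey (1994), Robins et al. (2009) and Newey and Robins (2018). Ritov and Bickel (1990) showed that information bounds may be unattainable without smoothness.

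For time series, Hansen (1985) computed the smallest variance among moment estimators. Information bounds were proved by Carrasco and Florens (2014) for Markov observations, and for time series moment restrictions in arXiv:2612.30007. Greenwood and Wefelmeyer (1999) and Janžura (2014) studied efficient estimation of expectations in Gibbs fields. The present model has a further difficulty. Each response is also a regressor at other sites, and a least favourable family must respect this overlap while satisfying a conditional moment restriction exactly.

This paper makes three contributions. First, we prove both conclusions of GLL's theorem for a new estimator, with a covariance that is no larger and is consistently estimated. Given enough smoothness, any polynomial mixing rate suffices. No independence is assumed, and the design density need not be smooth or bounded below. Second, we establish the information bound at Markov laws in every lattice dimension. Third, we determine the smoothness at which the bound can be attained, including the endpoint. For Lipschitz functions it can be attained with three neighbours and not with four.

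Section 2 defines the model and the estimator, and Section 3 states the results. Section 4 gives an example and Section 5 concludes. Proofs are in the Appendix.

## 2. Model and estimators

### 2.1 Semiparametric spatial autoregressive model

Fix $V\subset\mathbb Z^d\setminus\{0\}$ with $|V|=k\ge1$, for instance the $k$ nearest neighbours of the origin. For $Y_i\in\mathbb R$ and $X_i\in\mathbb R^p$, put $T_i=(Y_{i+v})_{v\in V}$, $W_i=(X_i,T_i)$ and $Z_i=(Y_i,W_i)$. We observe $Z_i$ on $\mathcal D_n=\{1,\dots,n\}^d$ and write $N=n^d$. The model is
$$Y_i=X_i^T\beta+r(T_i)+\varepsilon_i,\qquad \mathbb E[\varepsilon_i\mid W_i]=0.\tag{2.1}$$
As in GLL, $T_i$ lies in a compact set. We rescale so that $|Y_i|\le1/2$. Then $T_i\in\mathcal C=[-\frac12,\frac12]^k$ and $|\varepsilon_i|\le1$. The index $0$ is often omitted, and $\eta=X-\mathbb E[X\mid T]$.

### 2.2 Notation and definition of estimators

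Let $\mathcal H^s$ be the space of functions with $\lceil s\rceil-1$ bounded derivatives, the highest being Hölder of order $s+1-\lceil s\rceil$. Thus $\mathcal H^1$ is the Lipschitz class. The construction depends on smoothness indices $s,s'>0$ and an exponent $\kappa$.

Divide $\mathcal C$ into $K=h^{-k}$ cubic cells $c$, where $1/h=\lceil N^{\kappa/k}\rceil$, and write $1_c=1\{T\in c\}$. Let $\pi(t)\in\mathbb R^J$ be an orthonormal basis of the polynomials of degree less than $\max(s,s')$ on the unit cube, evaluated at the relative position of $t$ in its cell.

In a lattice cube $D$ of side $u$, take $J+1$ slabs $E_0,\dots,E_J$ orthogonal to the first axis, separated by gaps $\ell=\lceil u/\log u\rceil$ and of thickness $\lfloor(u-J\ell)/(J+1)\rfloor$. Let $M$ be the size of each slab and $E(D)$ their union. For scalar fields $U,U'$, define
$$\langle U,U'\rangle_D=\frac{K^J}{(J+1)!\,M^{J+1}}\sum_I\Delta_IU\,\Delta_IU',\qquad \Delta_IU=\det\big[\pi(T_{i_l})^T,\ U_{i_l}\big]_{l=0}^J.\tag{2.2}$$
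The sum runs over $I=(i_0,\dots,i_J)\in E_0\times\dots\times E_J$ such that all $T_{i_l}$ lie in one cell. The bracket is applied entrywise to vectors, and the subscript is omitted when $D=\mathcal D_n$.

Let $\Psi=(\psi_1,\psi_2,\dots)$ be a finite or infinite list of functions of $x$, with $\psi_l(x)=x_l$ for $l\le p$ and $|\psi_l|\le1$ for $l>p$. Call $\Psi$ *complete* if it contains $\cos(a^Tx)$ and $\sin(a^Tx)$ for all $a\in\mathbb Q^p$. With $m=p+\lfloor\log\log n\rfloor$, let $\boldsymbol\psi$ be the vector of all $T^\gamma\psi_l(X)$ with $|\gamma|\le m$ and $l\le m$.

The pilot estimator is $\tilde\beta=\langle X,X^T\rangle^{-1}\langle X,Y\rangle$. Put $L=\lfloor e^{\sqrt{\log n}}\rfloor$, and place in $\mathcal D_n$ a grid of $L^d$ cubes $D$ of side $\lfloor n/L\rfloor$, called batches. Define
$$\hat{\boldsymbol\Omega}=\frac1{L^d}\sum_D|E(D)|\,\langle\boldsymbol\psi,Y-X^T\tilde\beta\rangle_D\,\langle\boldsymbol\psi,Y-X^T\tilde\beta\rangle_D^T+\frac{\mathbf I}{\log n},\qquad \hat{\mathbf G}=\langle\boldsymbol\psi,X^T\rangle,$$
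$$\hat{\mathbf A}=(\hat{\mathbf G}^T\hat{\boldsymbol\Omega}^{-1}\hat{\mathbf G})^{-1},\qquad \hat\beta=\hat{\mathbf A}\hat{\mathbf G}^T\hat{\boldsymbol\Omega}^{-1}\langle\boldsymbol\psi,Y\rangle.\tag{2.3}$$
Generalized inverses are used when needed. For the sake of the almost sure statements, $n$ is first rounded down to the sequence $n_j=\lfloor e^{j/\log j}\rfloor$. Since $n_{j+1}/n_j\to1$, this discards a vanishing fraction of the data.

**Remark 1.** The determinant $\Delta_I$ annihilates polynomials in $T$. For $J=1$ it is a pairwise difference, as in Ahn and Powell (1993). Aronow and Lopatto (2026) use related polynomial contrasts for independent data. Here the sites compared have similar neighbourhood vectors but lie far apart on the lattice. Formula (2.3) is the generalized method of moments, with a ridge term in the spirit of Carrasco and Florens (2000) and the batch variance of Carlstein (1986).

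## 3. Assumptions and main results

### 3.1 Technical assumptions

As in GLL, $\alpha(u)$ is the supremum of the strong mixing coefficients between $\sigma(Z_i:i\in E)$ and $\sigma(Z_i:i\in E')$, over all finite sets $E,E'$ at distance at least $u$. Distances are in the maximum norm.

1. $T$ has a density $f$, and $f(t)\{1+\mathbb E[\|X\|^4\mid T=t]\}$ is bounded.
2. $r\in\mathcal H^s$, and $g_l=\mathbb E[\psi_l(X)\mid T=\cdot\,]$ satisfies $\|g_l\|_{\mathcal H^{s'}}\le C^l$.
3. $\{Z_i\}$ is strictly stationary, and $\alpha(u)\le Cu^{-b}$ for some $b>0$.
4. $\mathbf B=\mathbb E[\eta\eta^T]$ is positive definite.

The last assumption is not used in Theorem 1.

5. The field $\{(Y_i,X_i)\}$ is Markov of some finite range $R$: the law of finitely many sites given all the others depends only on those within distance $R$. For a probability measure $\nu$ of bounded support, each finite-dimensional law has a density with respect to the product of copies of $dy\,\nu(dx)$, $|y|\le1/2$. Each such density is bounded away from zero and lies in $\mathcal H^{\max(s,s')}$ as a function of the responses, uniformly in the covariates.

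We choose $\kappa$ so that
$$\frac{k}{2(s+s')}<\kappa<\min\Big\{1,\ \frac12+\frac bd\Big\}.\tag{3.1}$$
For $b\ge d/2$ this is possible whenever $s+s'>k/2$. If $s+s'\ge k$, it is possible for every $b>0$.

**Remark 2.** For $\Psi=(x_1,\dots,x_p)$ and $s=s'=1$, Assumptions 1–4 follow from those of GLL, and (3.1) can then be met for $k\le3$. GLL also require bandwidths $h_1,h_2\to0$ with $Nh_2^4\to0$ and $\log N/(h_1^dh_2^kN^{1/4-1/q})\to0$, where $q$ is their moment exponent. The first condition forces the denominator of the second to zero. Their theorem therefore has no admissible bandwidths for any $k\ge1$.

Let $L_0^2=\{\phi\in L^2(W):\mathbb E[\phi\mid T]=0\}$. By Lemma 2 below,
$$\Gamma(\phi)=\lim_{n\to\infty}N^{-1}\operatorname{Var}\sum_{i\in\mathcal D_n}\phi(W_i)\varepsilon_i$$
is a bounded quadratic form on $L_0^2$. For vector $\phi$ it denotes the corresponding matrix. Let $\mathcal V$ be the span of the functions $w(T)\{\psi_l(X)-g_l(T)\}$ with $w$ bounded. Define $\mathbf A_\Psi$ by
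$$a^T\mathbf A_\Psi a=\inf\{\Gamma(\phi):\phi\in\mathcal V,\ \mathbb E[\phi X]=a\},\qquad a\in\mathbb R^p.\tag{3.2}$$
The right side is a quadratic form in $a$. If $\Psi$ is complete, then $\mathcal V$ is dense in $L_0^2$ by uniqueness of Fourier transforms, and we write $\mathbf A_*$ for $\mathbf A_\Psi$.

**Remark 3.** We put $\mathbf C=\Gamma(\eta)$, the matrix produced by the central limit step in GLL's proof. Their displayed formula for $\mathbf C$ agrees with it when the fields $\{\eta_i\}$ and $\{\varepsilon_i\}$ are independent.

### 3.2 Main results

**Theorem 1.** *Under Assumptions 1–4 and (3.1),*
$$\sqrt N(\hat\beta-\beta)\xrightarrow{d}\mathcal N(0,\mathbf A_\Psi),\qquad \mathbf A_\Psi\preceq\mathbf B^{-1}\mathbf C\mathbf B^{-1},\qquad \hat{\mathbf A}\to\mathbf A_\Psi\ \text{ a.s.}$$
*Moreover, for every $a\in\mathbb R^p$,*
$$\limsup_{n\to\infty}\Big(\frac N{2\log\log N}\Big)^{1/2}|a^T(\hat\beta-\beta)|=(a^T\mathbf A_\Psi a)^{1/2}\quad\text{a.s.}$$

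The next result compares $\hat\beta$ with arbitrary estimators $\check\beta$. Let $P_\theta$ be a family of laws with coefficient $\beta+\theta$. An estimator is *regular* along it if the limit law of $\sqrt N(\check\beta-\beta-t/\sqrt N)$ under $P_{t/\sqrt N}$ exists and does not depend on $t$. We call it *asymptotically linear* if, for some $\varphi\in(L_0^2)^p$ with $\mathbb E[\varphi X^T]=\mathbf I$,
$$\sqrt N(\check\beta-\beta)=N^{-1/2}\sum_{i\in\mathcal D_n}\varphi(W_i)\varepsilon_i+o_P(1).\tag{3.3}$$

**Theorem 2.** *Let $\Psi$ be complete and let $P$ satisfy (2.1) and Assumptions 1–5. Then $\mathbf A_*$ is positive definite, and there is a unique $\varphi_*\in(L_0^2)^p$ with $\mathbb E[\varphi_*X^T]=\mathbf I$ and $\Gamma(\varphi_*)=\mathbf A_*$.*

*(i) For every $\epsilon>0$ there are a matrix $\mathcal I$ with $\|\mathcal I^{-1}-\mathbf A_*\|\le\epsilon$ and a family $P_\theta$, for $\theta$ near $0\in\mathbb R^p$, with $P_0=P$ and the following properties. Each $P_\theta$ satisfies (2.1) with coefficient $\beta+\theta$, and Assumptions 1–4 with common constants. The limit law of every regular estimator has $\mathcal N(0,\mathcal I^{-1})$ as a convolution factor. For every estimator and every symmetric loss $\mathsf L\ge0$ with closed convex sublevel sets,*
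$$\lim_{\tau\to\infty}\liminf_{n\to\infty}\sup_{\|\theta\|\le\tau/\sqrt N}\mathbb E_\theta\,\mathsf L\big(\sqrt N(\check\beta-\beta-\theta)\big)\ge\int\mathsf L\,d\mathcal N(0,\mathcal I^{-1}).$$

*(ii) Call an estimator efficient at $P$ if it is regular along all these families with limit $\mathcal N(0,\mathbf A_*)$. This holds if and only if (3.3) holds with $\varphi=\varphi_*$. Under (3.1), $\hat\beta$ is efficient at $P$.*

We finally consider the critical smoothness. Part (i) below is a pointwise statement: it asks for no uniformity over laws.

**Theorem 3.** *Let $s=s'$, and let $d$ and $V$ be arbitrary.*

*(i) If $s\le k/4$ and $p=1$, no estimator is asymptotically linear at every finitely dependent law satisfying (2.1) and Assumptions 1–5.*

*(ii) If $s=k/4$, $X$ is bounded, and Assumptions 1–4 hold with $b>d/2$, then $\kappa=1$ gives $\tilde\beta-\beta=O_P(N^{-1/2})$.*

Hence, for $p=1$, $s=s'$ and $b\ge d/2$, an estimator efficient at all the laws of Theorem 2 exists exactly when $s>k/4$. GLL's proof rests on (3.3) with $\varphi=\mathbf B^{-1}\eta$. For Lipschitz functions and $k\ge4$, no estimator has this expansion at every law, even if the fields $\eta$ and $\varepsilon$ are independent (Remark 4).

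## 4. An example

Let the $Y_i$ be independent and uniform on $[-\frac12,\frac12]$, and fix $v$ with $\pm v\notin V\cup\{0\}$. Given the responses, draw independent $U_i\in[-1,1]$ with density proportional to $\exp\{-(u-Y_{i+v}+Y_{i-v})^2/\tau^2\}$. Put $X_i=U_i^3$.

Then $Y_0$, $X_0$ and $T_0$ are independent. So $\beta=0$, $r=0$, $\eta=X$, and Assumptions 1–5 hold for all $s,s',b$. For a centred function $\phi$ of $X_0$, only the lags $0$ and $\pm v$ contribute to $\Gamma$, and
$$\Gamma(\phi)=\tfrac1{12}\mathbb E\phi^2+2\,\mathbb E[\phi Y_v]\,\mathbb E[\phi Y_{-v}].$$
As $\tau\to0$, $U_0$ tends to $Y_v-Y_{-v}$, whose moments of orders $2,4,6$ are $1/6,\ 1/15,\ 1/28$. Therefore
$$\frac{\mathbf C}{\mathbf B^2}\to28^2\Big(\frac1{336}-\frac1{450}\Big)=\frac{133}{225},\qquad \mathbf A_*\le\frac{\Gamma(U)}{(\mathbb E[UX])^2}\to15^2\Big(\frac1{72}-\frac2{144}\Big)=0.$$
The ratio of the two variances is unbounded. The errors are homoskedastic, so the gain comes entirely from the spatial dependence.

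## 5. Conclusion and Discussion

The sandwich covariance is not optimal in model (2.1). It can be replaced by (3.2) in both limit theorems. When $\mathbf A_\Psi$ is nonsingular, $\hat{\mathbf A}$ gives valid Wald regions, which settles for this estimator the variance estimation problem raised by GLL.

Theorem 1 needs no Markov property, but we have proved its optimality only under Assumption 5. The information bound at other mixing laws remains open, as does the endpoint $s+s'=k/2$ with $s\ne s'$. The tuning sequences were chosen for the proofs, and we make no claim about finite samples.

## Appendix A. Proofs of Theorems 1, 2 and 3

The positive constants $C,\delta$ may change from line to line, $n$ is large, and $\mathcal Z$ is standard normal. Let $\rho(u)$ be defined like $\alpha(u)$, with maximal correlation in place of the strong mixing coefficient. Lemmas 1 and 2 use only Assumption 3.

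### A.1 Some results for the proofs

**Lemma 1.** *(i) (Bradley, 1993.) For a strictly stationary field with $\alpha(u)\to0$, one has $\rho(u)\le2\pi\alpha(u)$.*

*(ii) (Utev and Peligrad, 2003.) Let $q\ge2$. If the $\xi_j$ are centred and any two disjoint subfamilies have maximal correlation at most $1/2$, then*
$$\Big\|\sum\xi_j\Big\|_q\le C_q\Big\{\Big(\sum\|\xi_j\|_q^q\Big)^{1/q}+\Big(\sum\|\xi_j\|_2^2\Big)^{1/2}\Big\}.$$

Fix an integer $u_0$ with $\rho(u_0)\le1/2$. By splitting $\mathbb Z^d$ into residue classes modulo $u_0$, we may apply (ii) to any finite sum of centred functions of single $Z_i$.

**Lemma 2.** *Let $\xi(Z)$ be centred and square integrable, and put $S_E=\sum_{i\in E}\xi(Z_i)$. There is $\sigma^2\le C\|\xi\|_2^2$ with the following property. If $E\subset\mathcal D_n$ is a disjoint union of boxes with all sides at least $ne^{-2\sqrt{\log n}}$, then*
$$\big|\,|E|^{-1}\operatorname{Var}S_E-\sigma^2\big|\le Cn^{-\delta}\|\xi\|_2^2.$$
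*If also the first three derivatives of $F$ are bounded by one, then*
$$|\mathbb EF(|E|^{-1/2}S_E)-\mathbb EF(\sigma\mathcal Z)|\le Cn^{-\delta}(1+\|\xi\|_4)^3.$$

*Proof.* First let the boxes have sides at least $w$. Pack $E$ with cubes of side $u\le w$ at mutual distance at least $\sqrt u$, leaving a fraction $O(u^{-1/2}+u/w)$ uncovered. Let $U_j$ be the sums over these cubes.

The sum $\sum_{j\ne j'}\operatorname{Cov}(U_j,U_{j'})$ is four times the average, over all index sets $A$, of $\operatorname{Cov}(\sum_AU_j,\sum_{A^c}U_j)$. By Lemma 1 its absolute value is at most $C\rho(\sqrt u)|E|\,\|\xi\|_2^2$. Lemma 1 also controls the uncovered part. With $v(u)=u^{-d}\operatorname{Var}S_{\mathcal D_u}$, we obtain
$$\big|\,|E|^{-1}\operatorname{Var}S_E-v(u)\big|\le C\{u^{-b/2}+(u^{-1/2}+u/w)^{1/2}\}\|\xi\|_2^2.$$
Taking $E=\mathcal D_w$ and $w\to\infty$ shows that $v(u)$ converges at a polynomial rate to a limit $\sigma^2$. Taking $u=\lfloor n^{1-\gamma}\rfloor$, with $0<\gamma<1$, proves the first bound.

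For the second, discard the uncovered part and replace the $O(n^{d\gamma})$ variables $|E|^{-1/2}U_j$ one at a time by independent normal variables of the same variance. In each Taylor expansion, the differences of orders one and two are covariances across a distance $\sqrt u$. They total at most $Cn^{d\gamma}u^{-b/2}(1+\|\xi\|_4)^2$. By Lemma 1, the third-order terms total at most $C(u^d/|E|)^{1/2}\|\xi\|_4^3$. Choose $\gamma$ small, and use the variance estimate to replace the final normal variance by $\sigma^2$. ∎

By truncation and Lemma 1, the central limit theorem follows for every fixed centred $\xi\in L^2$.

The next lemma replaces conditioning on the design, which is not useful here because the $T_i$ determine the responses. Its proof adapts to multilinear forms the random splitting used for sums by Bryc and Smoleński (1993).

**Lemma 3.** *Let Assumptions 1 and 3 hold. Let $E_1,\dots,E_q$, $2\le q\le J+1$, be sets of $M$ sites at mutual distance at least $\ell\ge u_0$, with $\mu=M/K$ bounded away from zero. Suppose that $\mathbb E[\xi_1^41_c]\le C/K$ for all $c$, and that the functions $\xi_2,\dots,\xi_q$ and the constants $w_c$ are bounded. Put*
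$$\chi_{lc}=\xi_l1_c-\mathbb E[\xi_l1_c],\qquad R_{lc}=\frac1\mu\sum_{i\in E_l}\chi_{lc}(Z_i),\qquad Q=\frac1K\sum_cw_c\prod_{l=1}^qR_{lc}.$$
*Then $|\mathbb EQ|\le C\rho(\ell)/\mu$ and $\operatorname{Var}Q\le C/(M\mu)$.*

*Proof.* Put $\bar R_{lc}=\mu^{-1}\sum_{i\in E_l}\{(\xi_l^21_c)(Z_i)+1/K\}$. Lemma 1 gives
$$\|R_{lc}\|_{2a}\le C\mu^{-1/2},\qquad \|\bar R_{lc}\|_a\le C,\tag{A.1}$$
for $a\le2$ if $l=1$, and for every fixed $a$ otherwise. Since $R_{1c}$ is centred,
$$\Big|\mathbb E\prod_lR_{lc}\Big|\le\rho(\ell)\|R_{1c}\|_2\Big\|\prod_{l\ge2}R_{lc}\Big\|_2\le C\rho(\ell)/\mu.$$

For the variance, multilinearity lets us replace each $E_l$ by its intersection with one residue class modulo $u_0$. The bounds (A.1) persist, and all sites are now $u_0$ apart. Expand $Q=\sum_IH_I$ over $I\in\prod_lE_l$. For signs $\sigma_i=\pm1$, put
$$Q^\pm=\sum_IH_I\prod_{i\in I}(1\pm\sigma_i).$$
For fixed signs, $Q^+$ and $Q^-$ depend on disjoint sets of sites. Hence $\operatorname{Var}(Q^+-Q^-)\ge\frac12(\operatorname{Var}Q^++\operatorname{Var}Q^-)$. Each of $Q^\pm$ averages to $Q$ over uniform signs. Convexity of the variance and orthogonality of products of signs give
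$$\operatorname{Var}Q\le\mathbb E_\sigma\mathbb E(Q^+-Q^-)^2\le4\sum_{A\ne\emptyset}\mathbb EQ_A^2,\qquad Q_A=\sum_{I\supset A}H_I.$$

Fix a nonempty $\mathcal L\subset\{1,\dots,q\}$ and consider the sets $A=\{i_l:l\in\mathcal L\}$ with $i_l\in E_l$. For these,
$$Q_A=K^{-1}\mu^{-|\mathcal L|}\sum_cw_c\prod_{l\in\mathcal L}\chi_{lc}(Z_{i_l})\prod_{l\notin\mathcal L}R_{lc}.$$
We have $\chi_{lc}^2\le C(1_c+1/K)(\xi_l^21_c+1/K)$ and $\sum_c(1_c+1/K)=2$. Apply Cauchy–Schwarz in $c$, with the weights $1_c+1/K$ evaluated at one site of $A$, and then sum over $A$:
$$\sum_AQ_A^2\le CK^{-2}\mu^{-|\mathcal L|}\sum_c\prod_{l\in\mathcal L}\bar R_{lc}\prod_{l\notin\mathcal L}R_{lc}^2.$$
By Hölder's inequality and (A.1), the expectation is at most $CK^{-1}\mu^{-q}\le C/(M\mu)$. ∎

For $t\in c$, define $\omega(t)=\det\big(K\,\mathbb E[1_c\,\pi(T)\pi(T)^T]\big)$. These functions are uniformly bounded, and $\omega\to f^J$ almost everywhere by Lebesgue's differentiation theorem. Put
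$$\boldsymbol\phi_n=\omega(T)\{\boldsymbol\psi-\mathbb E[\boldsymbol\psi\mid T]\},\qquad \mathbf G_n=\mathbb E[\boldsymbol\phi_nX^T].$$
The coordinates of $\boldsymbol\phi_n$ belong to $\mathcal V$ and are bounded in $L^4$.

**Lemma 4.** *Under Assumptions 1–3 and (3.1), let $D$ be $\mathcal D_n$ or a batch, and let $E=E(D)$. Then both*
$$|E|^{1/2}\langle\boldsymbol\psi,Y-X^T\beta\rangle_D-|E|^{-1/2}\sum_{i\in E}\boldsymbol\phi_n(W_i)\varepsilon_i\qquad\text{and}\qquad\langle\boldsymbol\psi,X^T\rangle_D-\mathbf G_n$$
*are $O(n^{-\delta})$ in $L^1$.*

*Proof.* Fix a coordinate $\psi$ and put $\eta_\psi=\psi-\mathbb E[\psi\mid T]$. The number of coordinates and the $\mathcal H^{s'}$ norm of $\mathbb E[\psi\mid T]$ are at most $C^m=(\log n)^{O(1)}$. Such factors are harmless, so we may assume this norm is at most one.

Subtracting a polynomial of degree less than $\max(s,s')$ in each cell leaves $\Delta_I$ unchanged. We may therefore replace $\psi$ by $\eta_\psi+e_1(T)$ and $Y-X^T\beta$ by $\varepsilon+e_2(T)$, where $|e_1|\le Ch^{s'}$ and $|e_2|\le Ch^s$. Set $\mathbf a=(\pi^T,\eta_\psi+e_1)^T$, $\mathbf b=(\pi^T,\varepsilon+e_2)^T$, $\mu=M/K$, and
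$$\hat H_{lc}=\mu^{-1}\sum_{i\in E_l}(1_c\,\mathbf a\mathbf b^T)(Z_i),\qquad H_c=\mathbb E\hat H_{lc}.$$
Expanding both determinants in (2.2) shows that the bracket equals $K^{-1}\sum_c\mathsf D(\hat H_{0c},\dots,\hat H_{Jc})$, where
$$\mathsf D(A_0,\dots,A_J)=\frac1{(J+1)!}\sum_{\sigma,\tau}\operatorname{sgn}(\sigma\tau)\prod_l(A_l)_{\sigma(l),\tau(l)}$$
and $\sigma,\tau$ range over permutations. This form is symmetric and multilinear, and $\mathsf D(H,\dots,H)=\det H$. We expand it in the differences $\hat H_{lc}-H_c$.

The matrix $H_c$ is bounded. Since $\mathbb E[\varepsilon\mid W]=0$ and $\mathbb E[\eta_\psi\mid T]=0$, its last column is $O(h^s)$, its last row is $O(h^{s'})$, and their common entry is $O(h^{s+s'})$. The term of order zero is therefore $O(h^{s+s'})$.

The terms of order one add up to the centred average over $E$ of
$$\sum_c1_c\,\mathbf b^T\operatorname{adj}(H_c)\,\mathbf a=\omega(T)\eta_\psi\varepsilon+O(h^{\min(s,s')})(1+|\eta_\psi|).$$
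Lemma 1 controls the last summand.

Each term of higher order is a sum of boundedly many forms $Q$ as in Lemma 3. Indeed, only one factor of each product comes from the last row, and all other rows of $\mathbf a\mathbf b^T$ are bounded. The first error in the statement thus has $L^2$ norm at most
$$C\{\sqrt N\,h^{s+s'}+h^{\min(s,s')}+\sqrt N\rho(\ell)/\mu+\mu^{-1/2}\}.\tag{A.2}$$
Here $\ell=n^{1-o(1)}$ and $\mu=N^{1-\kappa-o(1)}$, so (3.1) makes (A.2) of order $n^{-\delta}$.

For the second error, replace $\varepsilon+e_2$ by $\eta^{(j)}+O(h^{s'})$, where $\eta^{(j)}$ is a coordinate of $\eta$. The term of order zero is now $\mathbb E[\omega\eta_\psi\eta^{(j)}]+O(h^{2s'})$, and this expectation is the required entry of $\mathbf G_n$. By Lemma 1, the entries of $\hat H_{lc}-H_c$ are $O(\mu^{-1/2})$: in $L^2$ for the corner, in $L^4$ for the rest of the last row and column, and in every $L^q$ elsewhere. Hölder's inequality bounds all remaining terms by $C\mu^{-1/2}$ in $L^1$. ∎

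### A.2 Proofs

**Proof of Theorem 1.** Taking $\phi=a^T\mathbf B^{-1}\eta$ in (3.2) gives the matrix inequality. For the rest it suffices to consider $n\in\{n_j\}$.

*Step 1 (the limiting variance).* The matrix $\mathbf B_n=\mathbb E[\omega\eta\eta^T]$ is a block of $\mathbf G_n$. It converges to $\mathbb E[f(T)^J\eta\eta^T]$, which is positive definite because $f(T)>0$ almost surely. Put
$$\boldsymbol\Omega_n=\Gamma(\boldsymbol\phi_n)+\mathbf I/\log n,\quad \mathbf A_n=(\mathbf G_n^T\boldsymbol\Omega_n^{-1}\mathbf G_n)^{-1},\quad \varphi_n=\mathbf A_n\mathbf G_n^T\boldsymbol\Omega_n^{-1}\boldsymbol\phi_n.$$
Then $\mathbb E[\varphi_nX^T]=\mathbf I$, so $\mathbf A_\Psi\preceq\Gamma(\varphi_n)\preceq\mathbf A_n$. Also,
$$a^T\mathbf A_na=\min\{v^T\boldsymbol\Omega_nv:\mathbf G_n^Tv=a\}.$$

Fix $\phi\in\mathcal V$ with $\mathbb E[\phi X]=a$, and fix $\epsilon>0$. Polynomials multiplied by $f^J$ are dense in $L^2$ of any finite measure carried by $\{f>0\}$: approximate $w1\{f>\gamma\}/f^J$ by polynomials and let $\gamma\to0$. Since $\omega\to f^J$ boundedly, some fixed, finitely supported $v$ satisfies $\limsup\|v^T\boldsymbol\phi_n-\phi\|_2\le\epsilon$.

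Add $\mathbf B_n^{-1}(a-\mathbf G_n^Tv)=O(\epsilon)$ to the coordinates of $v$ that correspond to $X$. The resulting vector is feasible and bounded, so $\limsup a^T\mathbf A_na\le\Gamma(\phi)+O(\epsilon)$. Hence $\mathbf A_n$ and $\Gamma(\varphi_n)$ both converge to $\mathbf A_\Psi$.

*Step 2 (linearization).* Call $\xi_n$ *negligible* if $P(\|\xi_n\|>(\log n)^{-q})=O((\log n)^{-q})$ for every $q$. By Borel–Cantelli, negligible sequences tend to zero almost surely along $\{n_j\}$. They remain negligible after multiplication by variables of $L^1$ norm $(\log n)^{O(1)}$.

Since $L^d=n^{o(1)}$, the errors in Lemma 4 are negligible even after maximizing over batches. Since $L$ exceeds every power of $\log n$, Lemmas 1 and 4 show that $\sqrt{N/L^d}\,(\tilde\beta-\beta)$ is negligible. Therefore, up to a negligible term,
$$\hat{\boldsymbol\Omega}=L^{-d}\sum_D\xi_D\xi_D^T+\mathbf I/\log n,\qquad \xi_D=|E(D)|^{-1/2}\sum_{i\in E(D)}\boldsymbol\phi_n(W_i)\varepsilon_i.$$
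Lemma 2 gives $\mathbb E\xi_D\xi_D^T=\Gamma(\boldsymbol\phi_n)+O(n^{-\delta})$. The coordinates of $\xi_D$ are bounded in $L^4$, and the batches split into $2^d$ classes of mutually distant cubes. By Lemma 1, each entry of the average has variance $O(L^{-d})$. So $\hat{\boldsymbol\Omega}-\boldsymbol\Omega_n$ is negligible.

The norms of $\mathbf G_n$, $\boldsymbol\Omega_n^{-1}$ and $\mathbf A_n$ are $(\log n)^{O(1)}$. It follows that $\hat{\mathbf A}-\mathbf A_n$ is negligible and that, with $E=E(\mathcal D_n)$,
$$|E|^{1/2}(\hat\beta-\beta)=|E|^{-1/2}\sum_{i\in E}\varphi_n(W_i)\varepsilon_i+\text{a negligible term}.\tag{A.3}$$
As $|E|\sim N$ and $\|\varphi_n\|_4=(\log n)^{O(1)}$, Lemma 2 and Step 1 give asymptotic normality and $\hat{\mathbf A}\to\mathbf A_\Psi$ almost surely.

*Step 3 (the iterated logarithm).* Write $S_n(E)=\sum_{i\in E}a^T\varphi_n(W_i)\varepsilon_i$ and $\sigma_n^2=\Gamma(a^T\varphi_n)\to\sigma^2=a^T\mathbf A_\Psi a$. Apply Lemma 2 to translates of a smooth step function. For the sets $E$ allowed there, and uniformly in $x$,
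$$P(\sigma_n\mathcal Z>x+1)-Cn^{-\delta}\le P(\pm S_n(E)>x|E|^{1/2})\le P(\sigma_n\mathcal Z>x-1)+Cn^{-\delta}.\tag{A.4}$$
For $n=n_j$ and $x=(\sigma+\epsilon)\sqrt{2\log j}$, the right side is summable in $j$. Since $\log\log n_j^d\sim\log j$, any sequence of allowed sets satisfies
$$\limsup\frac{|S_n(E)|}{\sqrt{2|E|\log\log N}}\le\sigma\quad\text{a.s.}\tag{A.5}$$

For the reverse inequality, let $\sigma>0$ and $0<\epsilon<1/(2J+2)$. Split $E(\mathcal D_n)$ into $E'$, where the first coordinate exceeds $\epsilon n$, and the rest $E''$. Choose a subsequence $n'_j\sim(2/\epsilon)^j$ of $\{n_j\}$. Let $F_j$ be the event that, at $n=n'_j$,
$$S_n(E')>(1-\epsilon)\sigma\sqrt{2|E'|\log j}.$$
By (A.4), $\sum_jP(F_j)=\infty$. The set $E'$ at stage $j$ is at distance of order $n'_j$ from all earlier ones. So the covariances between distinct events are absolutely summable, and Chebyshev's inequality shows that infinitely many $F_j$ occur almost surely.

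Applying (A.5) to $E''$, we find that the upper limit of $S_n(E(\mathcal D_n))/\sqrt{2N\log\log N}$ is at least $\sigma\{(1-\epsilon)^{3/2}-\epsilon^{1/2}\}$. Let $\epsilon\to0$ and use (A.3). ∎

**Proof of Theorem 2.** Call a function of finitely many sites *smooth* if it lies in $\mathcal H^{\max(s,s')}$ in the responses, uniformly in the covariates. By Assumption 5, smoothness is preserved by conditioning on finitely many coordinates or on the complement of a cube. In particular, $r$ and $\varepsilon$ are smooth.

*Step 1 (coercivity).* Condition on everything except the $X_i$ with $i\in\mathcal D_n\cap(R+1)\mathbb Z^d$. These variables are then independent, with $\nu$-densities bounded below. Each enters only one term of $\sum\phi(W_i)\varepsilon_i$. Writing $\operatorname{Var}_\nu$ for the variance in $x$, we get, for $\phi\in L_0^2$,
$$\Gamma(\phi)\ge\delta\iint\operatorname{Var}_\nu\{\phi(x,t)(y-x^T\beta-r(t))\}\,dy\,dt\ge\frac\delta{12}\int\operatorname{Var}_\nu\phi(x,t)\,dt\ge\delta'\|\phi\|_2^2.$$
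The last step uses $\|\phi\|_2^2=\mathbb E\operatorname{Var}(\phi\mid T)$ and the boundedness of the density of $W$.

Thus $\Gamma$ is represented by a boundedly invertible operator $\mathsf G$ on $L_0^2$. Solving (3.2) gives $\mathbf A_*^{-1}=\mathbb E[\eta(\mathsf G^{-1}\eta)^T]$ and the unique minimizer $\varphi_*=\mathbf A_*\mathsf G^{-1}\eta$.

*Step 2 (a stationary packing).* Let $\Lambda\ni0$ be a cube of side $u$. Let $\Lambda^+$, of side $u^+$, be its enlargement by $R+\operatorname{diam}(V\cup\{0\})$. Let $\bar\Lambda$ be the set of $i$ for which $Z_i$ involves a site of $\Lambda$.

Attach independent uniform marks to the sites, independently of the field. Let $x(j)$ be the site of smallest mark within distance $\varrho$ of $j$. Call $j$ a candidate if $j-x(j)\in u^+\mathbb Z^d$. Let $\mathcal S$ consist of the candidates whose cube $j+\Lambda^+$ meets that of no other candidate, and put $\lambda=P(0\in\mathcal S)$.

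As $\varrho\to\infty$, with probability tending to one $x(\cdot)$ is constant within distance $3u^+$ of the origin. On that event the origin is covered by a retained cube. We can therefore choose $\varrho=\varrho(u)$ so that $\lambda u^d\to1$ as $u\to\infty$.

For $\phi\in L_0^2$, let $\mathcal A\phi$ be $\sum_{i\in\bar\Lambda}\phi(W_i)\varepsilon_i$ minus its conditional expectation given the sites outside $\Lambda$. By the Markov property, it depends only on the sites of $\Lambda^+$. Let $\mathsf G_u$ be the operator of the form $\lambda\|\mathcal A\phi\|_2^2$.

Let $U$ be the part of the sum over sites at distance at least $\sqrt u$ from $\Lambda^c$. Its conditional expectation has norm at most $\rho(\sqrt u)\|U\|_2$, and the rest of the sum has $o(u^d)$ terms. So $\|\mathcal A\phi-U\|_2=o(u^{d/2})\|\phi\|_2$, uniformly in $\phi$. Lemma 2 now gives $\mathsf G_u\to\mathsf G$ in operator norm. Fix $u$ so large that $\mathbb E[\eta(\mathsf G_u^{-1}\eta)^T]$ is as close to $\mathbf A_*^{-1}$ as required.

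*Step 3 (perturbing the cubes).* Let $F$ be a function of the sites in $\Lambda^+$, with $|F|\le1/2$ and with conditional mean zero given the sites outside $\Lambda$. Let $F^j$ be its translate by $j$. Independently for $j\in\mathcal S$, redraw the variables in $j+\Lambda$ from their conditional law multiplied by $1+F^j$.

The new field is a stationary finite-range function of the old field and of independent marks. Conditioning on the marks shows that its mixing coefficients are at most $\alpha(\cdot-C)$. Under $P$ the cubes are conditionally independent given their complement. So, given $\mathcal S$, the likelihood ratio is the product of the factors $1+F^j$. At most one cube affects $Z_0$. If $q$ is the density of $Z_0$ under $P$, its new density is therefore $q(1+\mathcal MF)$, where
$$\mathcal MF(z)=\lambda\sum_{i\in\bar\Lambda}\mathbb E[F\mid Z_i=z].$$

One class of perturbations has an explicit effect. Let $e(y,x,t)$ satisfy $\int e\,\nu(dx)=0$, let $p^+$ be the density of the sites in $\Lambda^+$, and put $F[e]=e(Z_0)/(\lambda p^+)$. Integrating over $X_0$ first shows that $F[e]$ is conditionally centred. It also shows that $F[e]$ is orthogonal to every function of $Z_i$ with $i\ne0$, since such a function does not involve $X_0$. Hence
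$$q\,\mathcal MF[e]=e.\tag{A.6}$$

*Step 4 (staying in the model).* Take a smooth $\phi\in(L_0^2)^p$. For small $\theta$, put $\tilde q_\theta=q(1+\theta^T\mathcal M\mathcal A\phi)$. Write $\tilde{\mathbb E}$ for its expectation and $\tilde q_\theta(w)$ for its marginal density of $W$. With $\varepsilon$ still denoting $Y-X^T\beta-r(T)$, define
$$\xi_\theta=(X-\tilde{\mathbb E}[X\mid T])^T\theta-\tilde{\mathbb E}[\varepsilon\mid W]+\tilde{\mathbb E}[\varepsilon\mid T],\qquad e_\theta(y,w)=12y\,\tilde q_\theta(w)\xi_\theta(w).$$
Since $\tilde{\mathbb E}[\xi_\theta\mid T]=0$, we have $\int e_\theta\,\nu(dx)=0$. Let $P_\theta$ be the law given by Step 3 with
$$F_\theta=\theta^T\mathcal A\phi+F[e_\theta].$$
By (A.6), $Z_0$ has density $\tilde q_\theta+e_\theta$. Adding $e_\theta$ leaves the law of $W$ unchanged and adds $\xi_\theta$ to the regression function. Thus, exactly,
$$\mathbb E_\theta[Y\mid W]=X^T(\beta+\theta)+r_\theta(T),\qquad r_\theta=r+\tilde{\mathbb E}[\varepsilon-X^T\theta\mid T].$$
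The density of $Z_0$ is smooth and bounded below, uniformly for small $\theta$. So Assumptions 1–4 hold with common constants.

In the supremum norm, $\xi_\theta=\theta^T\dot\xi+O(\|\theta\|^2)$ with $\dot\xi\in(L_0^2)^p$. For $\chi\in L_0^2$,
$$\mathbb E[\chi\dot\xi]=\mathbb E[\chi\eta]-\mathbb E[\chi\varepsilon\,\mathcal M\mathcal A\phi]=\mathbb E[\chi\eta]-\lambda\,\mathbb E[\mathcal A\chi\,\mathcal A\phi].$$
That is, $\dot\xi=\eta-\mathsf G_u\phi$. Hence $F_\theta=\theta^T\dot F+O(\|\theta\|^2)$, with $\|\dot F-\mathcal A\phi\|_2\le C_u\|\eta-\mathsf G_u\phi\|_2$.

Smooth functions are dense in $L_0^2$. As $\phi\to\mathsf G_u^{-1}\eta$, the matrix $\mathcal I=\lambda\mathbb E[\dot F\dot F^T]$ tends to $\mathbb E[\eta(\mathsf G_u^{-1}\eta)^T]$. We can therefore arrange that $\|\mathcal I^{-1}-\mathbf A_*\|\le\epsilon$.

*Step 5 (the lower bounds).* Enlarge the data by revealing $\mathcal S$ and every cube $j+\Lambda^+$, $j\in\mathcal S$, for which $j+\Lambda$ affects the sample. The likelihood ratio is $\prod_j(1+F_\theta^j)$. Under $P$, each $F_\theta^j$ is centred given $\mathcal S$ and the sites outside its own cube. Terms from different cubes are thus orthogonal.

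Apply Lemmas 1 and 2 to the field $(Z_j,1\{j\in\mathcal S\}\dot F^j)$, which satisfies Assumption 3. A Taylor expansion at $\theta=t/\sqrt N$ gives
$$\sum_j\log(1+F^j_\theta)=t^T\Delta_n-\tfrac12t^T\mathcal It+o_P(1),\qquad \Delta_n=N^{-1/2}\sum_{j\in\mathcal S\cap\mathcal D_n}\dot F^j\xrightarrow{d}\mathcal N(0,\mathcal I).$$
This is local asymptotic normality. Part (i) follows from Hájek's convolution and minimax theorems (Ibragimov and Has'minskii, 1981, Theorem II.9.1; van der Vaart and Wellner, 1996, Theorem 3.11.5). The former also identifies the second convolution factor as the limit law of $\sqrt N(\check\beta-\beta)-\mathcal I^{-1}\Delta_n$.

*Step 6 (efficient estimators).* Put $S_n^*=N^{-1/2}\sum_{\mathcal D_n}\varphi_*(W_i)\varepsilon_i$. By Lemma 2, $(S_n^*,\Delta_n)$ is asymptotically normal. Its limiting cross-covariance is
$$\mathbb E[\varphi_*\varepsilon\,\mathcal M\dot F^T]=\partial_\theta\,\mathbb E_\theta[\varphi_*\varepsilon]\big|_{0}=\partial_\theta\,\mathbb E_\theta[\varphi_*(X^T\theta+r_\theta-r)]\big|_0=\mathbf I.$$
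Le Cam's third lemma shows that (3.3) with $\varphi_*$ implies efficiency.

Conversely, let $\check\beta$ be efficient. Both $\sqrt N(\check\beta-\beta)-\mathcal I^{-1}\Delta_n$ and $S_n^*-\mathcal I^{-1}\Delta_n$ have centred limit laws with covariance $\mathbf A_*-\mathcal I^{-1}$. Letting $\epsilon\to0$ gives (3.3) with $\varphi_*$.

Finally, under (3.1), $\Gamma(\varphi_n-\varphi_*)=\Gamma(\varphi_n)-\mathbf A_*\to0$. By Step 1, $\varphi_n\to\varphi_*$ in $L^2$. So (A.3) and Lemma 1 give (3.3) for $\hat\beta$. ∎

**Proof of Theorem 3.** For (i) we combine a category argument with random sign perturbations of the kind used by Bickel and Ritov (1988) and Robins et al. (2009).

*Step 1 (a family of autoregressions).* Consider the Banach space of pairs $(g,r)\in\mathcal H^s\times\mathcal H^s$ that are even in each coordinate, with $r$ integrating to zero in each coordinate. Let $\Theta$ be its closed subset where $\|g\|_\infty\le1/2$ and $\|r\|_\infty\le1/12$.

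Under $P_{g,r}$, let the $|Y_i|$ be independent and uniform on $[0,\frac12]$. Given them, let all the signs of the $Y_i$ and all the $X_i\in\{-1,1\}$ be independent, with means $12|Y_i|r(T_i)$ and $g(T_i)$. This is well defined because $g$ and $r$ are even. The field is finitely dependent. It is Markov, with the positive local weights $(1+12y_ir(t_i))(1+x_ig(t_i))$, and satisfies Assumption 5 with $\nu$ uniform on $\{-1,1\}$.

The density of $Z_0$ is
$$(1+12y_0r(t_0))(1+x_0g(t_0))\int\prod_{v\in V}(1+12y_vr(t_v)),$$
where the integral is over the responses outside $V\cup\{0\}$. We claim that the integral equals one.

Expand the product and consider the term indexed by a nonempty $A\subset V$. Choose a linear functional that is injective on $\mathbb Z^d$ and positive somewhere on $A$. Let $v$ and $v'$ maximize it on $A$ and on $V$, respectively. Then $v+v'\notin V\cup\{0\}$, and $y_{v+v'}$ occurs only in the factor $r(t_v)$. Integrating over this variable makes the term vanish, which proves the claim.

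Consequently $T$ is uniform, and $X$ and $Y$ are independent given $T$, with conditional means $g$ and $r$. So (2.1) holds with $\beta=0$, and Assumptions 1–4 hold too.

*Step 2 (category).* Suppose $\check\beta$ is asymptotically linear at every $P_{g,r}$. Then $\Theta$ is the union, over integers $M$, of the sets
$$\Theta_M=\{(g,r):P_{g,r}(\sqrt N|\check\beta|>M)\le1/4\text{ for all }n\}.$$
These are closed, since the law of each finite sample is continuous in total variation. By Baire's theorem, some $\Theta_M$ contains a ball of the Banach space. Let $(g,r)$ be its centre. As $X$ is binary, the function in (3.3) at this law is $\varphi=w(T)(X-g(T))$, with $w\in L^2$ and $\int w(1-g^2)=1$.

*Step 3 (a contiguous mixture).* Take $\chi\in C_c^\infty(0,1)$ with $\int\chi=0$ and $\int\chi^2=1$. For an integer $1/(2h)$ and signs $\sigma_c$, $c\in\{0,\dots,1/(2h)-1\}^k$, put
$$\zeta_\sigma(t)=\sum_c\sigma_c\prod_{l=1}^k\chi(|t_l|/h-c_l),\qquad g_\sigma=g+a(1-g^2)\zeta_\sigma,\qquad r_\sigma=r+a\zeta_\sigma.$$
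Take $a^2=\tau/\sqrt N$ and $h\sim C_\tau N^{-1/k}$. The perturbations have $\mathcal H^s$ norm at most $C\tau^{1/2}C_\tau^{-s}N^{s/k-1/4}$. Since $s\le k/4$, for each $\tau$ we can choose $C_\tau$ so that all $(g_\sigma,r_\sigma)$ lie in the ball. Let $\bar P_n$ be the average of their laws over uniform signs. Then
$$\bar P_n(\sqrt N|\check\beta|>M)\le1/4.\tag{A.7}$$

The field $(|Y_i|)$ has the same law throughout. Given this field, the likelihood ratio of $P_{g_\sigma,r_\sigma}$ to $P_{g,r}$ on $\mathcal D_n+(V\cup\{0\})$ is
$$\prod_i(1+a\zeta_\sigma(T_i)U_i)(1+a\zeta_\sigma(T_i)U'_i),\qquad U_i=\frac{12Y_i}{1+12Y_ir(T_i)},\quad U_i'=X_i-g(T_i).$$
The variables $U_i,U_i'$ are bounded, and conditionally centred and independent. Let $N_c$ count the sites at which the coordinatewise absolute value of $T_i$ lies in cell $c$. Using $1+x\le e^x$, the conditional second moment of the averaged likelihood ratio is at most
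$$\prod_c\cosh(Ca^2N_c)\le\exp\Big(Ca^4\sum_cN_c^2\Big).$$
Finite dependence gives $\mathbb E\sum_cN_c^2\le C(N+N^2h^k)=O(N)$. So this second moment is bounded in probability. By the conditional Cauchy–Schwarz inequality, $\bar P_n$ is contiguous to $P_{g,r}$. The expansion (3.3) at $(g,r)$ therefore holds under $\bar P_n$ as well.

*Step 4 (contradiction).* Under $P_{g_\sigma,r_\sigma}$, the statistic $N^{-1/2}\sum\varphi(W_i)(Y_i-r(T_i))$ has mean $\tau\int w(1-g^2)\zeta_\sigma^2$. The function $\zeta_\sigma^2$ does not depend on $\sigma$, is bounded, and converges weakly to one. Hence the mean tends to $\tau$. By finite dependence the variance is at most $C\|w\|_2^2$, with $C$ independent of $\tau$. For large $\tau$, Chebyshev's inequality gives $\liminf\bar P_n(\sqrt N\check\beta>M)\ge3/4$, contradicting (A.7). This proves (i).

For (ii), $\kappa=1$ gives $\mu\asymp1$, $\sqrt Nh^{2s}=O(1)$ and $\sqrt N\rho(\ell)\to0$. The derivation of (A.2) still applies to the coordinates of $X$, so $\langle X,Y-X^T\beta\rangle=O_P(N^{-1/2})$. Because $X$ is bounded, Lemmas 1 and 3 apply to all terms of positive order in the expansion of $\langle X,X^T\rangle$. This matrix therefore converges in probability to the nonsingular matrix $\mathbb E[f(T)^J\eta\eta^T]$, and (ii) follows. ∎

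**Remark 4.** In the proof of (i), take instead $X_i=g(T_i)+\eta_i$, with the $\eta_i$ independent standard normal variables, independent of the responses. Put $g_\sigma=g+a\zeta_\sigma$ and $\varphi=X-g(T)$. The covariates contribute the factor $\exp\{a^2\sum_i\zeta_\sigma(T_i)\zeta_{\sigma'}(T_i)\}$ to the second moment, so Step 3 gives the same bound. The mean in Step 4 becomes $\tau\int\zeta_\sigma^2=\tau$. Thus, for $s\le k/4$, no estimator satisfies (3.3) with $\varphi=\mathbf B^{-1}\eta$ throughout this family, in which $\eta$ and $\varepsilon$ are independent fields.

## References

Ahn, H. and J. L. Powell (1993). Semiparametric estimation of censored selection models with a nonparametric selection mechanism. *J. Econometrics* 58, 3–29.

Aneiros-Pérez, G. and P. Vieu (2008). Nonparametric time series prediction: A semi-functional partial linear modeling. *J. Multivariate Anal.* 99, 834–857.

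Aronow, P. M. and P. Lopatto (2026). Nearly-minimax variance estimation under rough random design. arXiv:2607.13170.

Bickel, P. J. and Y. Ritov (1988). Estimating integrated squared density derivatives: Sharp best order of convergence estimates. *Sankhyā A* 50, 381–393.

Bradley, R. C. (1993). Equivalent mixing conditions for random fields. *Ann. Probab.* 21, 1921–1926.

Bryc, W. and W. Smoleński (1993). Moment conditions for almost sure convergence of weakly correlated random variables. *Proc. Amer. Math. Soc.* 119, 629–635.

Cao, J. and M. P. Leung (2025). Neighborhood stability in double/debiased machine learning with dependent data. arXiv:2511.10995.

Carlstein, E. (1986). The use of subseries values for estimating the variance of a general statistic from a stationary sequence. *Ann. Statist.* 14, 1171–1179.

Carrasco, M. and J.-P. Florens (2000). Generalization of GMM to a continuum of moment conditions. *Econometric Theory* 16, 797–834.

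Carrasco, M. and J.-P. Florens (2014). On the asymptotic efficiency of GMM. *Econometric Theory* 30, 372–406.

Chamberlain, G. (1992). Efficiency bounds for semiparametric regression. *Econometrica* 60, 567–596.

Donald, S. G. and W. K. Newey (1994). Series estimation of semilinear models. *J. Multivariate Anal.* 50, 30–40.

Gao, J., Z. Lu and D. Tjøstheim (2006). Estimation in semiparametric spatial regression. *Ann. Statist.* 34, 1395–1435.

García Arancibia, R., P. Llop and M. G. Lovatto (2026). A semiparametric autoregressive spatial prediction model. arXiv:2604.26041.

Greenwood, P. E. and W. Wefelmeyer (1999). Characterizing efficient empirical estimators for local interaction Gibbs fields. *Stat. Inference Stoch. Process.* 2, 119–134.

Hansen, L. P. (1985). A method for calculating bounds on the asymptotic covariance matrices of generalized method of moments estimators. *J. Econometrics* 30, 203–238.

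Ibragimov, I. A. and R. Z. Has'minskii (1981). *Statistical Estimation: Asymptotic Theory*. Springer.

Janžura, M. (2014). An efficient estimator for Gibbs random fields. *Kybernetika* 50, 883–895.

Newey, W. K. and J. M. Robins (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Ritov, Y. and P. J. Bickel (1990). Achieving information bounds in non and semiparametric models. *Ann. Statist.* 18, 925–938.

Robins, J., E. Tchetgen Tchetgen, L. Li and A. van der Vaart (2009). Semiparametric minimax rates. *Electron. J. Stat.* 3, 1305–1321.

Robinson, P. M. (1988). Root-N-consistent semiparametric regression. *Econometrica* 56, 931–954.

*Semiparametric efficiency bounds for moment restriction models with time series observations* (2026). arXiv:2612.30007.

Utev, S. and M. Peligrad (2003). Maximal inequalities and an invariance principle for a class of weakly dependent random variables. *J. Theoret. Probab.* 16, 101–115.

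van der Vaart, A. W. and J. A. Wellner (1996). *Weak Convergence and Empirical Processes*. Springer.
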